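# BLIND ESTIMATION OF CONTINUOUS-TIME SIGNALS FROM UNKNOWN NONLINEAR TRANSFORMATIONS OF SAMPLES IN POWER-LAW NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Equally spaced samples of a Hölder signal $f$ with values in $\mathbb R^d$ are added to Gaussian noise and passed through an unknown time-invariant device with finite memory and bounded output. The device may be discontinuous, noninvertible and noisy, and may emit only one bit per sample. The noise has independent, identically distributed components, with a positive spectrum and a smooth power-law covariance tail of known amplitude and known irrational exponent. It may be arbitrarily close to white. Suppose that $f$ stays in a compact set of points near each of which a receiver knowing the device could tell constant signals apart. It is shown that one explicit receiver, given the dimension and smoothness of $f$ but nothing about the device, recovers $f$ up to a single rigid motion. Its mean-square error has the minimax order for unquantized samples. For white noise no such receiver exists.

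## I. INTRODUCTION

Let $f(t)$ be a bounded real signal sampled at rate $W$. A hard limiter destroys the amplitudes of the samples, but Masry and Cambanis [1] found that noise added ahead of the limiter preserves them. Their receiver needs no copy of the noise. It averages the output bits locally and inverts the response $\mu(x)=E\,\mathrm{sgn}[x+\xi_0]$.

**Proposition 1 [1].** *Let $\{\xi_k\}$ be white Gaussian noise of known variance, and let $f\in\mathrm{Lip}\,\alpha$, $0<\alpha\le1$, have a known bound on $[0,\infty)$. Then $f$ can be estimated from $\{\mathrm{sgn}[f(k/W)+\xi_k]\}$ with mean-square error $O(W^{-\min(1/2,\alpha)})$, uniformly on compact subsets of $(0,\infty)$.*

Other nonlinearities are treated in [2], [3], and faster rates for smooth and bandlimited signals in [4], [5]. In all of this work (i) the receiver knows the device, and (ii) one stream of bits carries one scalar signal.

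With white noise neither restriction can be removed for memoryless binary devices. The output bits are then independent, and their law depends only on their means. A hard limiter driven by a small signal $f$ is therefore indistinguishable from a hard limiter driven by $\mu^{-1}(2\mu(f))$ and followed by a channel that reverses each bit with probability $1/4$. Moreover, a continuous real response cannot be one-to-one on an open subset of $\mathbb R^d$ when $d\ge2$.

Unknown nonlinearities have been studied under other assumptions.

- In system identification and regression with an unknown link, the inputs are observed [6], [7].
- The blind method of [8] assumes an invertible parametric nonlinearity.
- Identifiability for certain noninjective maps of Gaussian mixtures is studied in [9].
- Closest in spirit are Singer and Coifman [10] and Peterfreund et al. [11]. For a smooth injective observation map with Jacobian $J$, they read $JJ^T$ from the covariance produced by small isotropic perturbations, and so recover the hidden Euclidean coordinates.

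We borrow this last idea. Here, however, the noise is not small and the observation may be a single bit.

This paper shows that an arbitrarily slight coloring of the noise removes both restrictions at no cost in the rate of convergence. Wherever a receiver that knows the device can consistently estimate constant signals, a receiver that does not know it attains the minimax rate for Hölder signals, up to an unavoidable rigid motion. We know of no earlier rate of convergence for this problem with an arbitrary unknown device.

Two observations make this possible. First, correlations among widely separated outputs yield the Taylor coefficients of the unknown response, in orthonormal coordinates, while amplifying errors by only an arbitrarily small power of $W$. Second, a window average of the output has only a higher-order bias when regarded as a measurement of the response at the *averaged* signal. Calibration can therefore use longer windows than estimation, and the gain exceeds the amplification.

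## II. BLIND RECONSTRUCTION SCHEME

The transmitter forms

$$(1)\quad Y_k=f(k/W)+\xi_k,\qquad Z_k=F(Y_k,\dots,Y_{k-l};\,V_k,\dots,V_{k-l}),$$

and sends $\{Z_k\}$. Here $f:\mathbb R\to\mathbb R^d$, the memory $l$ is finite, and $F$ is any real Borel function with $|F|\le1$. The $V_k$ are independent uniform variates on $[0,1]$, independent of $\xi$, which represent internal and channel noise. We call $F$ the *device*. Neither $F$ nor $l$ is known to the receiver.

The $d$ components of $\{\xi_k\}$ are independent centered stationary Gaussian sequences, each with covariance $\rho_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}\sigma(\lambda)\,d\lambda$. We assume throughout that

$$(2)\quad \rho_k=k^{-\gamma}\psi(1/k)\ \text{ for large }k,\qquad \sigma(\lambda)\ge\kappa\,(\pi/|\lambda|)^{1-\gamma_0}.$$

Here $\gamma>0$ is irrational, $\gamma_0=\min(\gamma,1)$, $\kappa>0$, and $\psi$ is infinitely differentiable near $0$ with $\psi(0)=c>0$. Of the noise, the receiver knows only $\gamma$ and $c$.

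One example is $\rho_0=1$, $\rho_k=c|k|^{-\sqrt2}$ with $0<c\le1/8$, which tends to white noise as $c\to0$. Another is fractional Gaussian noise with irrational Hurst index in $(1/2,1)$.

**Definition.** A point $x\in\mathbb R^d$ is *resolvable* if distinct constant signals in some neighborhood of $x$ give distinct laws to $\{Z_k\}$.

**Definition.** For $\alpha,M>0$ and compact $B\subset\mathbb R^d$, put $n=\lceil\alpha\rceil-1$. The class $U(\alpha,M,B)$ consists of the functions $f:\mathbb R\to B$ whose derivatives of orders $1,\dots,n$ are bounded by $M$ and which satisfy $|f^{(n)}(t)-f^{(n)}(s)|\le M|t-s|^{\alpha-n}$.

List all monomials in $Z_k,Z_{k+1},\dots$ as $Z_k^{(1)}=Z_k,\ Z_k^{(2)},\dots$. Use the same order for every $k$, and let the $p$th monomial have degree at most $p$ and involve only $Z_k,\dots,Z_{k+p}$. Writing $E_x$ for expectation when $f\equiv x$, put

$$m_p(x)=E_xZ_0^{(p)}.$$

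These numbers determine the law of the output under the constant signal $x$. Each $m_p$ is an entire function, by Lemma 1 below.

A *diagram* has vertices $1,\dots,v$, labels $p_1,\dots,p_v$, and $e_{ij}\ge0$ edges between vertices $i<j$. It has no loops. With $|e|=\sum e_{ij}$ and $\nabla_i$ the gradient in $x_i$, its value is

$$(3)\quad I_e(x)=\prod_{i<j}(\nabla_i\cdot\nabla_j)^{e_{ij}}\prod_{i=1}^v m_{p_i}(x_i)\Big|_{x_1=\dots=x_v=x}.$$

**Proposition 2.** *For each diagram and each $R>0$ there are finitely many real numbers $b_j$ and nonnegative integers $s_{ji}$, depending only on $e,R,\gamma,c$, with the following property. For every device, the statistic*

$$(4)\quad \Psi_k=L^{\gamma|e|}\sum_j b_j\prod_{i=1}^v Z^{(p_i)}_{k+Ls_{ji}}$$

*satisfies $E_x\Psi_0=I_e(x)+O(L^{-R})$ as the integer $L\to\infty$, uniformly in $x$. The same holds for the gradients in $x$.*

The receiver uses only the *stars*

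$$(5)\quad S_{p;q_1\dots q_n}(x)=\nabla^nm_p(x)\,[\nabla m_{q_1}(x),\dots,\nabla m_{q_n}(x)].$$

For $n=0$ the star is $m_p$ and we take $\Psi_k=Z_k^{(p)}$.

Put $\alpha_0=\min(\alpha,1)$, $\beta=\alpha+\alpha_0$, and

$$(6)\quad \nu=\frac{\alpha\gamma_0}{2\alpha+\gamma_0},\quad \nu'=\frac{\beta\gamma_0}{2\beta+\gamma_0},\quad \tau=\frac{\min(\nu',\alpha_0)-\nu}{4},\quad \theta=\min\Big(\tau\alpha_0,\frac{\alpha\nu'}{\beta}\Big).$$

Then $0<\theta\le\tau$, $\theta<\nu<\gamma_0/2$ and $\nu+4\tau<1/2$. Let

$$(7)\quad h=W^{-\nu/\alpha},\quad H=W^{-\nu'/\beta},\quad K=\lceil1/\theta\rceil,\quad N=\lceil W^\tau\rceil,\quad L=\lceil W^{\tau/(\gamma K)}\rceil,\quad R=\frac{\gamma K}{\tau}.$$

Fix a kernel $w\in C^1(\mathbb R)$ supported in $[0,1]$, with $\int w=1$ and $\int u^jw(u)\,du=0$ for $1\le j\le\lceil\alpha\rceil$. For a sequence $X$ write

$$\langle X\rangle_b(t)=\frac1{Wb}\sum_k w\Big(\frac{k/W-t}{b}\Big)X_k .$$

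Let $t_i=i/N$ for $0\le i\le N$, and let $A^+$ denote the Moore–Penrose inverse of a matrix $A$. The receiver has four stages.

**i. Measurement.** Estimate the stars of order $n\le K$ at each $t_i$ by $\hat S^{\,i}=\langle\Psi\rangle_H(t_i)$. Let $P$ be the least integer in $[d,\log W]$ such that, for every $i$, the symmetric part of $(\hat S^{\,i}_{p;q})_{p,q\le P}$ has $d$th largest eigenvalue at least $1/P$. If there is none, set $\hat f_W=0$. Otherwise let $\hat J_i$ be the $P\times d$ matrix whose columns are the $d$ leading orthonormal eigenvectors, multiplied by the square roots of their eigenvalues.

**ii. Local inversion.** For $z\in\mathbb R^d$ put $y=(\hat J_i^+)^Tz$, and define $U_i(z)\in\mathbb R^P$ by

$$(8)\quad U_i(z)_p=\sum_{n=0}^K\frac1{n!}\sum_{q_1,\dots,q_n\le P}\hat S^{\,i}_{p;q_1\dots q_n}\,y_{q_1}\cdots y_{q_n}.$$

For $u\in\mathbb R^P$ let $T_i(u)=z_K$, where

$$(9)\quad z_0=0,\qquad z_{j+1}=z_j+\hat J_i^+\,[u-U_i(z_j)].$$

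**iii. Alignment.** For $i<N$ put

$$(10)\quad \delta_i=T_i(U_{i+1}(0)),\qquad A_i(z)=\delta_i+[DU_i(\delta_i)]^+\hat J_{i+1}\,z .$$

**iv. Estimation.** For $t\in[0,1]$ put $i=\lfloor Nt\rfloor$, $\hat m(t)=(\langle Z^{(p)}\rangle_h(t))_{p\le P}$, and

$$(11)\quad \hat f_W(t)=A_0\circ\dots\circ A_{i-1}\big(T_i(\hat m(t))\big).$$

Replace this value by $0$ if its norm exceeds $W$.

For large $W$ the receiver reads only the outputs with $0\le k\le2W$, and its operation count is polynomial in $W$. It forms no estimate of $F$.

The first theorem shows that the ability to distinguish constants already forces first-order sensitivity to them. Call a rigid motion $g$, with reflections allowed, a *symmetry* if $m_p\circ g=m_p$ for all $p$.

**Theorem 1.** *Assume (1) and (2). A point $x$ is resolvable if and only if the vectors $\nabla m_p(x)$, $p\ge1$, span $\mathbb R^d$. If $x$ is not resolvable, then either a symmetry other than the identity fixes $x$, or a one-parameter group of symmetries moves $x$.*

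For the main result, write $m=(m_1,\dots,m_P)$ and let $J$ be its Jacobian matrix.

**Theorem 2.** *Assume (1) and (2), and let $B$ be a compact set of resolvable points. There are constants $C$ and $W_0$ with the following property. For every $f\in U(\alpha,M,B)$ and $W\ge W_0$ there is a random rigid motion $g_W$, the same for all $t$, such that*

$$(12)\quad \sup_{0\le t\le1}E\,|g_W(\hat f_W(t))-f(t)|^2\le C\,W^{-2\nu}.$$

*Moreover, with probability at least $1-CW^{-3}$, for all $t\in[0,1]$,*

$$(13)\quad \big|\,g_W(\hat f_W(t))-f(t)-J(f(t))^+[\hat m(t)-m(f(t))]\,\big|\le C\,W^{-\nu-\theta/2},$$

*and $|g_W(\hat f_W(t))-f(t)|\le CW^{-\nu}\sqrt{\log W}$.*

For $\gamma>1$ the bound (12) is $CW^{-2\alpha/(2\alpha+1)}$. The term containing $J^+$ in (13) is the linearized error of a receiver that knows $m$ and inverts it locally by least squares. Relative to that receiver, ignorance of the device costs only a term of lower order.

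**Corollary.** *Assume (1) and (2).*

*a. If some receiver that knows the device is consistent for all constant signals in an open set, then Theorem 2 applies to every compact subset $B$ of that set.*

*b. Let $Z_k=F(Y_k)$, and suppose that the identity is the only rigid motion $g$ with $F\circ g=F$ almost everywhere. Then Theorem 2 applies to every compact $B\subset\mathbb R^d$.*

*c. Whenever Theorem 2 applies, $g_W\circ\hat f_W\to f$ uniformly on $[0,1]$ with probability one as $W\to\infty$ through the integers.*

Part b covers every nonconstant bounded monotonic nonlinearity on the line. It also covers the indicator of any Borel set in $\mathbb R^d$ that has no symmetry up to null sets. For instance, a plane curve is recovered from bits that record only whether each noisy sample fell in an unknown scalene triangle.

The order in (12) is the classical one for unquantized regression [12], [13]. Allowing a rigid motion does not improve it.

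**Theorem 3.** *Assume (2), and let $B$ have an interior point. There is $C>0$ such that, for large $W$, every estimate $\tilde f$ based on the unquantized sequence $\{Y_k\}$, possibly randomized, satisfies*

$$\sup_{f\in U(\alpha,M,B)}\ \sup_{0\le t\le1}E\,|g(\tilde f(t))-f(t)|^2\ge C^{-1}W^{-2\nu}$$

*for every choice of random rigid motions $g$, which may depend on $f$.*

The rigid motion in Theorem 2 cannot be removed. Since the noise is isotropic, replacing $f$ by $g\circ f$ and letting the device apply $g^{-1}$ to its inputs leaves the output law unchanged. Similarly, a receiver that does not know $c$ may use the value $1$; it then estimates $f/\sqrt c$.

Theorem 1 fails for white noise. A noisy memoryless binary device can have a response proportional to $2\sin x-\sin2x$. This is one-to-one near $0$, yet every $m_p'(0)$ vanishes.

Finally, the constants in Theorem 2 depend on the device and the noise, and $W_0$ may be very large. We make no claim for rational $\gamma$, for exponentially decaying covariances, or for devices with infinite memory.

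## III. PROOFS

**Lemma 1.** *Let $\Phi$ be a Borel function on $\mathbb R^n$ with $|\Phi|\le1$, and let $G(y,\Sigma)$ be its mean under the law $N(y,\Sigma)$, $\Sigma>0$. Then $G$ is smooth in $(y,\Sigma)$ and entire in $y$. Each derivative is bounded uniformly in $\Phi$, in real $y$, and in $\Sigma$ ranging over a compact set of positive definite matrices. For $i\ne j$, regarding $\Sigma_{ij}=\Sigma_{ji}$ as one variable,*

$$(14)\quad \partial G/\partial\Sigma_{ij}=\partial^2G/\partial y_i\,\partial y_j .$$

*Proof.* Differentiate the Gaussian density under the integral. Each derivative is the density times a polynomial in the centered variable, so its $L_1$ norm is independent of $y$ and locally bounded in $\Sigma$. The integral also converges locally uniformly for complex $y$. Identity (14), which is Price's theorem [14], holds for the density itself. ∎

**Proof of Proposition 2.** Fix integers $0\le s_1<\dots<s_v$ and put

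$$a(L,s)=E_x\prod_{i=1}^vZ^{(p_i)}_{Ls_i}.$$

The $i$th factor depends on the times $Ls_i+n$ with $-l\le n\le p_i$. For large $L$ these blocks are disjoint. After the $V_k$ are integrated out, $a(L,s)$ is the Gaussian mean of a product of fixed bounded functions, one for each block.

Covariances within a block do not depend on $L$. Put $u=L^{-\gamma}$ and $u'=1/L$. For $i<j$, the covariance between equal components at position $n$ of block $i$ and position $n'$ of block $j$ is

$$u\,\Delta^{-\gamma}\psi(u'/\Delta),\qquad \Delta=s_j-s_i+(n'-n)u' .$$

This is smooth near $(u,u')=(0,0)$, where the full covariance matrix is block diagonal and at least $\kappa I$. Lemma 1 and Taylor's formula give, with $R'=R+\gamma|e|$,

$$(15)\quad a(L,s)=\sum_{\gamma n+n'<R'}a_{n,n'}(s)\,L^{-\gamma n-n'}+O(L^{-R'}),$$

where $n,n'$ now range over nonnegative integers. This holds uniformly in $x$, and also after differentiation in $x$.

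Set $u'=0$. By (14), differentiation in $u$ acts as $c\sum_{i<j}(s_j-s_i)^{-\gamma}\nabla_i\cdot\nabla_j$, where $\nabla_i$ is the gradient with respect to a common shift of block $i$. At $u=0$ the mean factors into $\prod_i m_{p_i}$. Hence

$$(16)\quad a_{n,0}(s)=c^n\sum_{|e'|=n}\frac{\varphi_{e'}(s)}{\prod e'_{ij}!}\,I_{e'}(x),\qquad \varphi_{e'}(s)=\prod_{i<j}(s_j-s_i)^{-\gamma e'_{ij}} .$$

We first isolate $a_{|e|,0}(s)$ by Richardson extrapolation. Since $\gamma$ is irrational, the exponents $\lambda=\gamma n+n'$ in (15) are distinct. A Vandermonde system gives finitely many weights $c_j$ such that $\sum_jc_j2^{-j\lambda}$ is $1$ for $\lambda=\gamma|e|$ and $0$ for the other exponents. As $a(2^jL,s)=a(L,2^js)$,

$$(17)\quad L^{\gamma|e|}\sum_jc_j\,a(L,2^js)=a_{|e|,0}(s)+O(L^{-R}).$$

Next, the functions $\varphi_{e'}$ with $|e'|=|e|$ are linearly independent on the admissible integer points $s$. Indeed, a relation $\sum d_{e'}\varphi_{e'}=0$ extends by homogeneity and continuity to the real cone $0<s_1<\dots<s_v$. Restrict it to a line $s=s^0+zs^1$, with $s^1$ in the cone and $z$ large. Choose $s^0$ so that the zeros $z_{ij}$ of the differences $s_j-s_i$ are distinct. Analytic continuation along a loop winding $n_{ij}$ times around each $z_{ij}$ gives

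$$\sum_{e'}d_{e'}\,\varphi_{e'}(s)\exp\Big(-2\pi\mathrm i\,\gamma\sum_{i<j}n_{ij}e'_{ij}\Big)=0$$

for all integers $n_{ij}$. These characters of $(n_{ij})$ are distinct because $\gamma$ is irrational. Thus every $d_{e'}$ is zero.

There is therefore a finite combination of evaluations at integer points $s$ that takes the value $c^{-|e|}\prod e_{ij}!$ on $\varphi_e$ and vanishes on the other $\varphi_{e'}$. Apply it to (17) and use (16). The result is (4), with weights that involve neither the device nor the labels. ∎

**Proof of Theorem 1.** If the gradients span, then $x$ is resolvable by the inverse function theorem. Either kind of symmetry in the statement makes $x$ unresolvable. It thus suffices to produce such a symmetry when some $\omega\ne0$ is orthogonal to every $\nabla m_p(x)$.

The function $E_x\Psi_0$ is a linear combination of the $m_p$. Proposition 2 therefore gives

$$(18)\quad \partial_\omega I_e(x)=0\quad\text{for every diagram.}$$

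We first extend (18) to contractions with loops. Let $\Gamma$ be the $d\times d$ matrix function

$$\Gamma_{ab}=\sum_{p=1}^n\sum_{j=0}^n\langle\partial_a\nabla^jm_p,\ \partial_b\nabla^jm_p\rangle .$$

Suppose that $\Gamma(x)$ is singular for every $n$. Its kernels decrease with $n$ and so share a nonzero vector. By analyticity every $m_p$ is constant along that vector, and the corresponding translations are the required symmetries.

Otherwise fix $n$ with $\det\Gamma(x)\ne0$. By the Cayley–Hamilton theorem,

$$(\det\Gamma)\,I=\sum_{j=1}^dc_j\Gamma^j,$$

where $\det\Gamma$ and the $c_j$ are polynomials in the traces of positive powers of $\Gamma$. Those traces are sums of diagrams, and a product of diagrams is a diagram. A loop is a contraction of two indices of one tensor against $I$. Substituting the last identity replaces the loop by chains of new vertices.

Hence, near $x$, every complete contraction of the tensors $\nabla^jm_p$ is a combination of diagrams divided by a power of $\det\Gamma$. By (18), its derivative along $\omega$ vanishes at $x$.

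Let $\mathbf j_n(x)=(\nabla^jm_p(x))_{j,p\le n}$, on which $O(d)$ acts orthogonally. The first fundamental theorem for $O(d)$ [15] states that every invariant polynomial in finitely many tensors is a linear combination of complete contractions. Consequently,

$$(19)\quad \text{every invariant polynomial has zero derivative at }\mathbf j_n(x)\text{ in the direction }\partial_\omega\mathbf j_n(x).$$

The stabilizers of the $\mathbf j_n(x)$ form a decreasing sequence of closed subgroups of $O(d)$, which is eventually constant. If its limit contains $Q\ne I$, then $m_p(x+Qz)=m_p(x+z)$ for all $p$ and $z$, by analyticity. This is a symmetry fixing $x$.

In the remaining case the stabilizer is trivial for large $n$. We claim that $\partial_\omega\mathbf j_n(x)$ is then tangent to the orbit of $\mathbf j_n(x)$. Let $\mathbf n_0$ be its normal component. For small normal vectors $\mathbf n$, the map $(Q,\mathbf n)\mapsto Q(\mathbf j_n(x)+\mathbf n)$ is a diffeomorphism onto a tubular neighborhood of the orbit. In these coordinates, $\langle\mathbf n,\mathbf n_0\rangle$ times a cutoff in $\mathbf n$ defines a smooth invariant function. Its derivative in the direction $\partial_\omega\mathbf j_n(x)$ is $|\mathbf n_0|^2$. Approximate this function by polynomials in $C^1$ on a large ball about the origin, and average them over $O(d)$. Then (19) gives $\mathbf n_0=0$, proving the claim.

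Thus there is a skew-symmetric matrix $\Omega_n$ such that, for $p\le n$, the function

$$z\mapsto(\omega-\Omega_nz)\cdot\nabla m_p(x+z)$$

has vanishing derivatives of orders $0,\dots,n$ at $z=0$. Since the stabilizer is trivial, $\Omega_n$ is unique. It therefore equals a fixed $\Omega$ for all large $n$, and by analyticity the displayed functions vanish identically. The flow of $\omega-\Omega z$ is a one-parameter group of symmetries. It moves $x$ because $\omega\ne0$. ∎

The next lemma contains the bias estimate on which the rate depends. Put

$$f_b(t)=\int w(u)f(t+bu)\,du .$$

**Lemma 2.** *Let $X_k$ be a fixed monomial of degree at most $q$ in $Z_k,\dots,Z_{k+D}$, and let $m_X(x)=E_xX_0$. For $f\in U(\alpha,M,B)$, $1/W\le b\le1$ and $y>0$, we have $|f_b(t)-f(t)|\le Cb^\alpha$ and*

$$(20)\quad \Pr\Big\{|\langle X\rangle_b(t)-E\langle X\rangle_b(t)|>y\,(Wb)^{-\gamma_0/2}\Big\}\le4e^{-y^2/C},$$

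$$(21)\quad |E\langle X\rangle_b(t)-m_X(f_b(t))|\le C\Big[b^\beta+\Big(\frac{D+1}W\Big)^{\alpha_0}+\frac1{Wb}\Big].$$

*The constant may depend on $q$, but not on $D,f,t,b,W$.*

*Proof.* Write $\langle X\rangle_b(t)=\sum w_kX_k$. Then $\sum|w_k|\le C$ and $\sum w_k^2\le C/(Wb)$. The variable $X_k$ depends only on the times in $k+A$, where $A\subset[-l,D]$ and $|A|\le q(l+1)$. Put $c_j=\sum_{a\in A}|w_{j-a}|$, so that $\sum c_j^2\le C/(Wb)$.

Since $\sigma\ge\kappa$, we may write $\xi=\sqrt\kappa\,\zeta+\xi'$, with $\zeta$ standard white noise and $\xi'$ an independent stationary Gaussian sequence. Given $\xi'$, a change in $(\zeta_j,V_j)$ changes the sum by at most $2c_j$. By the bounded-differences inequality [16, Theorem 6.2], the deviation from the conditional mean is sub-Gaussian with variance factor $C/(Wb)$.

The conditional mean has gradient in $\xi'_j$ of norm at most $c_j/\sqrt\kappa$. It involves at most $CWb$ times. The covariance matrix of $\xi'$ at these times has norm at most $C(Wb)^{1-\gamma_0}$, as is seen by bounding its row sums. By Gaussian concentration for Lipschitz functions [16, Theorem 5.6], the conditional mean is sub-Gaussian about its expectation, with variance factor $C(Wb)^{-\gamma_0}$. This proves (20).

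The covariance matrix of the noise on $k+A$ lies between $\kappa I$ and $|A|\rho_0I$. By Lemma 1, the derivatives of $m_X$ have bounds independent of $D$, and

$$EX_k=m_X(f(k/W))+O\big(((D+1)/W)^{\alpha_0}\big).$$

Replacing the resulting Riemann sum by $\int w(u)\,m_X(f(t+bu))\,du$ costs $O((Wb)^{-1}+W^{-\alpha_0})$.

Write $f(t+s)=\pi(s)+\chi(s)$, where $\pi$ is the Taylor polynomial of degree $\lceil\alpha\rceil-1$. For $0\le s\le b$ we have $|\chi(s)|\le Cb^\alpha$ and $|\pi(s)-f(t)|\le Cb^{\alpha_0}$. Hence

$$m_X(f(t+s))=m_X(\pi(s))+\nabla m_X(f(t))\cdot\chi(s)+O(b^\beta).$$

The function $m_X\circ\pi$ has bounded derivatives of each order on $[0,1]$. The moment conditions on $w$ therefore give

$$\int w(u)\,m_X(\pi(bu))\,du=m_X(f(t))+O(b^{\lceil\alpha\rceil+1}),$$

$$\int w(u)\,\chi(bu)\,du=f_b(t)-f(t)=O(b^\alpha).$$

Thus the integral equals $m_X(f(t))+\nabla m_X(f(t))\cdot[f_b(t)-f(t)]+O(b^\beta)$. Since $2\alpha\ge\beta$, this is $m_X(f_b(t))+O(b^\beta)$. ∎

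**Proof of Theorem 2.** All constants below are uniform in $f$, $t$ and $i$, and $W$ is large. Put

$$x_i=f_H(t_i),\qquad \eta=W^{-\nu-2\tau},\qquad r=W^{-\theta}.$$

Then $r^K\le\eta\le r$. Since $H^\alpha\le r$ and $N^{-\alpha_0}\le r$,

$$(22)\quad |x_{i+1}-x_i|\le Cr,\qquad |f(t)-x_i|\le Cr\quad(i=\lfloor Nt\rfloor).$$

By Theorem 1 and compactness, there are a compact neighborhood $B'$ of $B$ and an integer $P_0$ such that

$$(23)\quad \sum_{p\le P_0}\nabla m_p\,\nabla m_p^T\ge\frac2{P_0}\,I\quad\text{on }B'.$$

All the $x_i$ lie in $B'$.

*Step 1: the measurements.* The statistics (4) for stars of order at most $K$, with labels at most $P_0$, contain boundedly many monomials of bounded degree. Their spans satisfy $D\le CL\le CW^\tau$, because $\gamma K>1$.

Apply Lemma 2 with $b=H$ and $y=W^\tau$, noting that $H^\beta=(WH)^{-\gamma_0/2}=W^{-\nu'}$. Outside an event of probability $O(W^{-3})$, each of these monomials satisfies

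$$|\langle X\rangle_H(t_i)-m_X(x_i)|\le C(W^{\tau-\nu'}+W^{\tau-\alpha_0})\le CW^{-\nu-3\tau}$$

for every $i$. The factor $L^{\gamma|e|}$ in (4) is at most $CW^\tau$, and $L^{-R}\le1/W$. By Proposition 2, all these stars satisfy

$$(24)\quad |\hat S^{\,i}-S(x_i)|\le C\eta .$$

Next let $\varepsilon^0(t)=(\langle Z^{(p)}\rangle_h(t)-m_p(f(t)))_{p\le P_0}$. Since $h^\alpha=(Wh)^{-\gamma_0/2}=W^{-\nu}$, Lemma 2 gives

$$(25)\quad E|\varepsilon^0(t)|^2\le CW^{-2\nu},\qquad \sup_{0\le t\le1}|\varepsilon^0(t)|\le CW^{-\nu}\sqrt{\log W}\le r,$$

the second bound holding outside an event of probability $O(W^{-3})$. For that bound, apply (20) on a grid of spacing $W^{-2}$. The averages and their means are Lipschitz in $t$ with constant $C/h\le CW$, which controls the points in between.

Steps 2–4 take place on the event $\mathcal G$ where (24) and the second bound in (25) hold.

*Step 2: the local coordinates.* The matrix $(S_{p;q})_{p,q\le P}$ equals $JJ^T$. By (23) and (24), the receiver selects some $P\le P_0$. For this $P$, every $J_i=J(x_i)$ satisfies $J_i^TJ_i\ge I/(2P_0)$. The eigenvalues discarded in forming $\hat J_i$ are $O(\eta)$, so

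$$\hat J_i\hat J_i^T=J_iJ_i^T+O(\eta).$$

The square matrix $O_i=J_i^+\hat J_i$ therefore satisfies $O_iO_i^T=I+O(\eta)$ and $\hat J_iO_i^T=J_i+O(\eta)$. If $Q_i$ is its orthogonal polar factor, then

$$(26)\quad \hat J_i=J_iQ_i+O(\eta),\qquad \hat J_i^+=Q_i^TJ_i^++O(\eta).$$

Define the rigid motion $\phi_i(z)=x_i+Q_iz$ and put $u_i=m\circ\phi_i$. In (8) we have

$$\sum_qy_q\nabla m_q(x_i)=J_i^T(\hat J_i^+)^Tz=(Q_i+O(\eta))z .$$

By (5) and (24), the coefficients of $U_i$ are within $C\eta$ of those of the Taylor polynomial of $u_i$ of degree $K$. Since $r^K\le\eta$, for $|z|=O(r)$,

$$(27)\quad U_i(z)=u_i(z)+O(\eta),\qquad DU_i(z)=Du_i(z)+O(\eta),\qquad \hat J_i^+Du_i(z)=I+O(r).$$

*Step 3: the inversion.* Let $u=u_i(z^*)+\varepsilon$, where $z^*$ and $\varepsilon$ are $O(r)$. By induction and (27), the $K$ iterates in (9) are $O(r)$ and satisfy

$$z_{j+1}-z^*=\hat J_i^+\varepsilon+O(r|z_j-z^*|+\eta).$$

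Thus $d_j=|z_j-z^*-\hat J_i^+\varepsilon|$ obeys $d_0\le Cr$ and $d_{j+1}\le C(rd_j+r|\varepsilon|+\eta)$. After $K$ steps,

$$(28)\quad T_i(u)=z^*+\hat J_i^+\varepsilon+O(\eta+r|\varepsilon|).$$

By (22) and (25), we may take $z^*=\phi_i^{-1}(f(t))$ and $\varepsilon=\varepsilon(t)=\hat m(t)-m(f(t))$. By (22) and (26), $Q_i\hat J_i^+=J(f(t))^++O(r)$. Hence the point $\tilde x(t)=\phi_i(T_i(\hat m(t)))$ satisfies

$$(29)\quad \tilde x(t)=f(t)+J(f(t))^+\varepsilon(t)+O(\eta+r|\varepsilon(t)|).$$

*Step 4: the alignment.* We have $U_{j+1}(0)=m(x_{j+1})+O(\eta)$. So (28) gives $\delta_j=\phi_j^{-1}(x_{j+1})+O(\eta)$, and then (27) gives $DU_j(\delta_j)=J_{j+1}Q_j+O(\eta)$. By (26), the linear part of $A_j$ is $Q_j^TQ_{j+1}+O(\eta)$. Thus $A_j$ has Lipschitz constant at most $1+C\eta$, and

$$|A_j(z)-\phi_j^{-1}\phi_{j+1}(z)|\le C\eta\,(1+|z|).$$

Apply $A_{i-1},\dots,A_0$ in turn to $\phi_i^{-1}(\tilde x(t))$, and compare the results with the points $\phi_j^{-1}(\tilde x(t))$. Those points are uniformly bounded. Each step therefore multiplies the previous error by at most $1+C\eta$ and adds at most $C\eta$. Since $N\eta\le2W^{-\nu-\tau}$,

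$$(30)\quad \hat f_W(t)=\phi_0^{-1}(\tilde x(t))+O(W^{-\nu-\tau}).$$

In particular, the truncation in stage iv does not occur.

*Step 5: conclusion.* Take $g_W=\phi_0$ on $\mathcal G$, and the identity elsewhere. We have $|\varepsilon(t)|\le|\varepsilon^0(t)|$ and $\theta\le\tau$. Hence (25), (29) and (30) give (13) and the uniform bound. On $\mathcal G$ they also give

$$|g_W(\hat f_W(t))-f(t)|\le C(|\varepsilon^0(t)|+W^{-\nu-\tau}).$$

Off $\mathcal G$ the squared error is $O(W^2)$, and this contributes $O(W^{-1})$ to its expectation. The first bound in (25) now yields (12). ∎

**Proof of the Corollary.** In part a, consistency forces distinct constants in the open set to have distinct output laws. Every point of the set is therefore resolvable.

In part b, $m_1$ is the convolution of $F$ with an isotropic Gaussian density. This convolution commutes with rigid motions and is one-to-one on bounded functions modulo null sets. Thus every symmetry $g$ satisfies $F\circ g=F$ almost everywhere and must be the identity. By Theorem 1, every point is resolvable.

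Part c follows from the Borel–Cantelli lemma. ∎

**Proof of Theorem 3.** We use the standard two-point method. Let $x$ be interior to $B$ and let $\omega$ be a unit vector. Take a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. For a small fixed $a>0$, both

$$f_0\equiv x\qquad\text{and}\qquad f_1(t)=x+a\,h^\alpha\chi\big((t-1)/h\big)\,\omega$$

belong to $U(\alpha,M,B)$. Let $\Delta_k=\omega\cdot(f_1-f_0)(k/W)$, and let $\hat\Delta$ be the corresponding Fourier series. By (2) and Hölder's inequality, the Kullback–Leibler divergence between the two laws of $\{Y_k\}$ is

$$\frac1{4\pi}\int_{-\pi}^{\pi}\frac{|\hat\Delta|^2}{\sigma}\,d\lambda\le C\Big(\sum\Delta_k^2\Big)^{\frac{1+\gamma_0}2}\Big(\sum(\Delta_{k+1}-\Delta_k)^2\Big)^{\frac{1-\gamma_0}2}\le C\,h^{2\alpha}(Wh)^{\gamma_0}=C.$$

Every test between $f_0$ and $f_1$ therefore has maximal error probability at least $e^{-C}/4$ [12, Theorem 2.2].

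The distance $|f(1)-f(0)|$ equals $0$ for $f_0$ and $aW^{-\nu}$ for $f_1$. Its estimate $|\tilde f(1)-\tilde f(0)|$ thus has mean-square error at least a constant times $W^{-2\nu}$ for one of the two signals. Rigid motions preserve distances, so this mean-square error is at most $4\sup_tE|g(\tilde f(t))-f(t)|^2$. ∎
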